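# Approximating Some Variations of the Asymmetric Bottleneck Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the asymmetric *bottleneck traveling salesman problem* (BTSP) and its variations on cost matrices satisfying the τ-triangle inequality. Using OpenAI's recent thin tree algorithm, we obtain a constant performance ratio for every objective that weights the sorted costs of a tour by nonincreasing, nonnegative coefficients. A budget may be imposed on a second matrix satisfying the same inequality, and our tour exceeds it by at most a constant factor. These constants depend only on τ but are not explicit. For the plain BTSP we do not improve the constant that already follows from earlier work.

We also give an elementary 2τ-approximation algorithm for the max-min version, the asymmetric *maximum scatter traveling salesman problem*. For τ > 1/2 this ratio is best possible unless P=NP.

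## 1 Introduction

A salesman who dislikes long drives may ask for the tour whose worst leg is shortest. On his return he is likely to have two complaints: most of the other legs were nearly as bad, and the fuel bill was enormous. We try to answer both complaints on a map with one-way streets. We also help a traveler with the opposite taste, who wants every leg to be long.

### 1.1 Problem Definitions

Let $G=(V,E)$ be the complete directed graph on $n\ge3$ vertices, with nonnegative rational costs $c_{ij}$. Let $\Pi(G)$ be its set of Hamiltonian cycles (tours). List the costs of a tour $H$ as $c_{(1)}(H)\ge\dots\ge c_{(n)}(H)$. The BTSP is to minimize $c_{(1)}(H)$.

Given rational coefficients $\lambda_1\ge\dots\ge\lambda_n\ge0$, nonnegative rational weights $w_{ij}$, and a budget $\bar w$, the *constrained ordered BTSP* is to

$$
\begin{aligned}
&\text{minimize } \Lambda(H)=\sum_{i=1}^n\lambda_i\,c_{(i)}(H)\\
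&\text{subject to } H\in\Pi(G),\quad \sum_{e\in H}w_e\le\bar w .
\end{aligned}\tag{1}
$$

Taking $\lambda=(1,0,\dots,0)$ gives the constrained BTSP, and taking $w=0$ removes the budget. Other choices of $\lambda$ give the total length, the sum of the $k$ longest legs, and mixtures of these.

The *maximum scatter TSP* (MSTSP) is to maximize $c_{(n)}(H)$. The *Balanced TSP* is to minimize $c_{(1)}(H)-c_{(n)}(H)$.

**Assumptions.** Throughout, $\tau\ge1/2$ and the costs satisfy the *τ-triangle inequality*

$$c_{ij}\le\tau(c_{ik}+c_{kj})\quad\text{for all distinct } i,j,k. \tag{2}$$

In problem (1), the weights also satisfy (2), and some tour meets the budget.

### 1.2 Previous Work

The symmetric BTSP and MSTSP have 2τ-approximation algorithms, and these are best possible unless P=NP [2, 9, 14]. LaRusic [10, Theorem 13] gave a $\lceil n/2\rceil$-approximation for the asymmetric BTSP when τ = 1. For τ > 1 his bound grows exponentially with $n$. He listed the approximability of the asymmetric MSTSP as open and asked about the Balanced TSP.

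An, Kleinberg and Shmoys [1] improved the BTSP ratio to $O(\log n/\log\log n)$. They showed how to shortcut a closed walk that visits each vertex only a few times, and they obtained such a walk from the thin trees of Asadpour et al. [3]. OpenAI [12] has since given a polynomial-time construction of optimally thin trees, up to a constant. Combined with [1], it yields a constant ratio for the asymmetric BTSP.

For total length, constant ratios are known in the asymmetric case when τ ≤ 1 [16, 17], and in the symmetric case for every fixed τ [5]. Table 1 summarizes the problems considered here.

| Asymmetric problem | Earlier work | This paper |
|---|---|---|
| BTSP | constant [1, 12] | no improvement |
| Constrained ordered BTSP | none known to us | constant, with constant budget violation |
| MSTSP | open in [10] | 2τ |
| Balanced TSP | asked in [10] | no ratio for τ > 1/2 unless P=NP |

*Table 1: Performance ratios under the τ-triangle inequality, for fixed τ.*

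### 1.3 Our Contributions

We extend the guarantee of [10, Theorem 13] from the largest cost of a tour to every objective of the form (1), with a ratio independent of $n$ and $\lambda$ (Theorem 2). We do not obtain a better constant for the plain BTSP. This result relies on the preprint [12] and combines it with known techniques, credited where they are used.

Our second result is a 2τ-approximation for the asymmetric MSTSP (Theorem 3). It does not use [12], and we know of no earlier constant ratio for this problem. Section 5 answers the question about the Balanced TSP.

## 2 From Fractional Tours to Tours

Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of edges leaving and entering $S\subseteq V$. The Held–Karp polytope $P$ consists of all $x\ge0$ with

$$x(\delta^+(v))=x(\delta^-(v))=1\quad(v\in V),\qquad x(\delta^+(S))\ge1\quad(\emptyset\ne S\subsetneq V).$$

It contains the incidence vector of every tour. We can optimize over $P$ in polynomial time, also with an additional linear constraint.

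For an undirected multigraph $M$, write $d_M(S)$ for the number of edges with exactly one end in $S$.

**Theorem 1 ([12]).** *There is a constant $C$ and a deterministic polynomial-time algorithm that, given a loopless $k$-edge-connected multigraph $M$, finds a spanning tree $T$ with $d_T(S)\le (C/k)\,d_M(S)$ for every $S$.*

We take $C$ to be a positive integer and set $K=8C$ and $L=2K-1$. Define

$$
\varphi=\begin{cases}L\,\tau^{\lceil\log_2L\rceil}&\text{if }\tau\ge1,\\[2pt] \min\{L,\ \tau/(1-\tau)\}&\text{if }\tau<1.\end{cases}
$$

### 2.1 A Cheap Walk with Few Visits

The next lemma follows [3]. The idea of extracting many disjoint thin trees and keeping the cheapest appears in [13] and, as reported in [6], in [12].

**Lemma 1.** *Given rational vectors $x\in P$ and $p\ge0$, we can find in polynomial time a closed walk $W$ such that:*

1. *$W$ uses only edges with $x_e>0$;*
2. *$W$ visits every vertex at least once and at most $K$ times;*
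3. *$p(W)\le K\,p\cdot x$, where edges are counted with multiplicity.*

*Proof.* Let $N=4Cn^2$. Form an undirected multigraph $M$ with $\lfloor Nx_e\rfloor$ copies of each edge $e$, and remember the direction of each copy. Since $x(\delta^-(S))=x(\delta^+(S))\ge1$, every nonempty proper subset $S$ satisfies

$$N\le 2N-n^2\le d_M(S)\le 2N\,x(\delta^+(S)).$$

Apply Theorem 1 with $k=N/2$ a total of $n^2$ times, deleting each tree as it is found. Each deletion removes at most $d_M(S)/(2n^2)$ edges from the cut of $S$. At least half of every cut therefore survives, so every call is made on an $(N/2)$-edge-connected graph.

Let $T$ be the cheapest of these $n^2$ disjoint trees under $p$. Then

$$p(T)\le 4C\,p\cdot x,\qquad d_T(S)\le4C\,x(\delta^+(S))\quad\text{for all }S.$$

Restore the directions on $T$, and let $\chi$ be its incidence vector. Hoffman's circulation theorem [15] states that, for $l\le u$, a circulation $f$ with $l\le f\le u$ exists if and only if $l(\delta^-(S))\le u(\delta^+(S))$ for all $S$. This condition holds for $l=\chi$ and $u=\chi+4Cx$. The resulting circulation satisfies

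$$f(\delta^+(v))\le d_T(\{v\})+4C\le K,\qquad p\cdot f\le K\,p\cdot x.$$

Now compute a minimum cost circulation on the support of $x$, with lower bounds $\chi$ and with at most $K$ units passing through each vertex. Splitting each vertex in two makes this an ordinary network flow problem with integer bounds. It has an integer optimum of cost at most $p\cdot f$. This optimum is connected because it contains $T$, and an Euler tour of it is the required walk. □

### 2.2 Shortcutting

The following lemma is due to An, Kleinberg and Shmoys. We include its short proof.

**Lemma 2 ([1]).** *Suppose a closed walk visits every vertex at least once and at most $K$ times. In polynomial time we can keep exactly one visit to each vertex so that the kept visits divide the walk into segments of at most $2K-1$ edges.*

*Proof.* Divide the sequence of visits into consecutive blocks of size $K$, allowing the last block to be shorter. Any $q$ blocks contain more than $(q-1)K$ visits, and hence at least $q$ distinct vertices. By Hall's theorem, we can keep one visit from each block so that all kept vertices are distinct. For each remaining vertex, keep any one of its visits.

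Consecutive kept visits lie in the same block or in cyclically consecutive blocks. They are therefore at most $2K-1$ edges apart. □

**Lemma 3.** *Suppose a walk from $u$ to $v\ne u$ has at most $L$ edges, each of cost at most $m$. Then $c_{uv}\le\varphi m$.*

*Proof.* After deleting closed subwalks, we may assume the walk is a path with $\ell\le L$ edges.

For τ ≥ 1, split the path into two parts whose lengths differ by at most one. Induction and (2) show that $c_{uv}$ is at most $\tau^{\lceil\log_2\ell\rceil}$ times the total cost of the path.

For τ < 1, the ordinary triangle inequality holds, so $c_{uv}\le Lm$. The bound $c_{uv}\le m\tau/(1-\tau)$ follows by induction on $\ell$, because $\tau/(1-\tau)\ge1$ and $\tau\bigl(1+\tau/(1-\tau)\bigr)=\tau/(1-\tau)$. □

Let Round$(x,p)$ be the procedure that constructs $W$ by Lemma 1 and returns the tour $H$ formed by the visits kept in Lemma 2. Each edge of $H$ replaces one segment of $W$, and these segments partition the edges of $W$. By Lemma 3, every nondecreasing function $g\ge0$ satisfies

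$$\sum_{e\in H}g(c_e/\varphi)\le\sum_{e\in W}g(c_e).\tag{3}$$

Applying Lemma 3 to $w$ and to $c$ also gives

$$w(H)\le\varphi\,w(W),\qquad c_{(1)}(H)\le\varphi\max\{c_e:x_e>0\}.\tag{4}$$

## 3 Approximation Algorithm for the Constrained Ordered BTSP

Write $a^+=\max\{a,0\}$, and let $S_\ell(H)$ be the sum of the $\ell$ largest costs in $H$. With $\lambda_{n+1}=0$ and $\mu_\ell=\lambda_\ell-\lambda_{\ell+1}\ge0$, we have

$$\Lambda(H)=\sum_{\ell=1}^n\mu_\ell S_\ell(H).$$

For every $t\ge0$,

$$S_\ell(H)\le\ell t+\sum_{e\in H}(c_e-t)^+.\tag{5}$$

Inequality (5) lets us replace $\Lambda$ by a sum over edges, once suitable thresholds are known. The use of such thresholds goes back to Ogryczak and Tamir [11]. We enumerate them in the manner of Chakrabarty and Swamy [7].

Let $r=\lceil\log_2n\rceil$ and $s=\lfloor\log_2n\rfloor$. A *guess* consists of an edge cost $z$ and integers $0\le i_0\le\dots\le i_s\le r$. There are at most $n^2\,2^{2r+1}=O(n^4)$ guesses.

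**Algorithm Approx-Ordered.** Perform steps 1–3 for every guess, and then perform step 4.

1. For $\ell=1,\dots,n$, let $t_\ell=z/2^{\,i_{\lfloor\log_2\ell\rfloor}}$. Define $g(a)=\sum_\ell\mu_\ell(a-t_\ell)^+$.
2. Find $x\in P$ minimizing $\gamma=\sum_e g(c_e)x_e$ subject to $w\cdot x\le\bar w$. Let $\omega=w\cdot x$.
3. Let $p_e=g(c_e)/\gamma+w_e/\omega$, omitting any term whose denominator is zero. Record the tour Round$(x,p)$.
4. Return the recorded tour with the smallest value of $\Lambda$.

**Theorem 2.** *Suppose $c$ and $w$ satisfy the τ-triangle inequality and (1) is feasible, with optimal value $\Lambda^*$. Algorithm Approx-Ordered runs in deterministic polynomial time and returns a tour $H$ with*

$$\Lambda(H)\le(2K+5)\,\varphi\,\Lambda^*\qquad\text{and}\qquad w(H)\le2K\varphi\,\bar w.$$

*Proof.* There are polynomially many guesses. Each requires one feasible linear program and one call to Round, so the running time is polynomial.

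Fix any guess. Since $p\cdot x\le2$, the walk constructed by Round has $p(W)\le2K$. It follows that

$$\sum_{e\in W}g(c_e)\le2K\gamma,\qquad w(W)\le2K\omega.$$

These bounds remain valid when $\gamma$ or $\omega$ is zero, because $W$ lies in the support of $x$. By (4), every recorded tour has weight at most $2K\varphi\bar w$. Applying (5) with $t=\varphi t_\ell$, and then (3), shows that the tour $H$ recorded for this guess satisfies

$$\Lambda(H)\le\varphi\Bigl(\sum_\ell\mu_\ell\,\ell\,t_\ell+\sum_{e\in H}g(c_e/\varphi)\Bigr)\le\varphi\Bigl(\sum_\ell\mu_\ell\,\ell\,t_\ell+2K\gamma\Bigr).\tag{6}$$

It remains to find one good guess. Let $H^*$ be optimal for (1), and put $z=c_{(1)}(H^*)$. For $j=0,\dots,s$, let $i_j$ be the largest $i\le r$ with $z/2^i\ge c_{(2^j)}(H^*)$. These integers are nonnegative and nondecreasing, so they form a guess.

Fix $\ell$, and let $\ell'$ be the largest power of two not exceeding $\ell$. By construction,

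$$c_{(\ell)}(H^*)\le t_\ell\le2c_{(\ell')}(H^*)+z/n.$$

Since $\ell<2\ell'$ and $\ell\le n$, the upper bound gives

$$\ell\,t_\ell\le4\ell'c_{(\ell')}(H^*)+z\le5S_\ell(H^*).$$

Hence $\sum_\ell\mu_\ell\,\ell\,t_\ell\le5\Lambda^*$.

The lower bound on $t_\ell$ shows that fewer than $\ell$ edges of $H^*$ cost more than $t_\ell$. Thus $\sum_{e\in H^*}(c_e-t_\ell)^+\le S_\ell(H^*)$. The incidence vector of $H^*$ is feasible in step 2, so $\gamma\le\Lambda^*$. Substituting both estimates into (6) completes the proof. □

Some violation of the budget is unavoidable. For τ > 1/2, it is already NP-hard to decide whether any tour meets it.

Two special cases need no threshold sequence.

**Corollary 1.** *Under the τ-triangle inequality, the following can be found in polynomial time.*

*(a) For a feasible constrained BTSP instance with optimal value $z^*$, a tour with largest cost at most $\varphi z^*$ and weight at most $K\varphi\bar w$.*

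*(b) For each fixed integer $q\ge1$, a tour whose cost vector has $\ell_q$ norm at most $K^{1/q}\varphi$ times the minimum.*

*Proof.* For (a), find the smallest edge cost $z$ for which some $x\in P$ has $w\cdot x\le\bar w$ and uses only edges of cost at most $z$. Then $z\le z^*$. Apply Round$(x,w)$ and use (4).

For (b), put $p_e=c_e^q$ and minimize $p\cdot x$ over $P$. Apply Round$(x,p)$ and use (3) with $g(a)=a^q$. □

With $q=1$, part (b) gives a constant ratio for the asymmetric TSP for every fixed τ > 1.

## 4 The Maximum Scatter TSP

Replacing each cost by a large constant minus that cost turns the MSTSP into the BTSP. This transformation need not preserve (2) or performance ratios, so a different algorithm is needed.

### 4.1 An Upper Bound

A *cycle cover* is a set of vertex-disjoint directed cycles, each of length at least two, that covers $V$. Let $z$ be the largest edge cost such that the edges of cost at least $z$

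- contain a cycle cover, and
- form a strongly connected spanning subgraph.

Every tour has both properties, so $z$ is at least the optimal MSTSP value. This bound combines the max-min forms of the assignment and strong connectivity bounds studied in [10]. Binary search and bipartite matching compute it in $O(n^{2.5}\log n)$ time.

If $z=0$, every tour is optimal, so assume $z>0$. Call an edge *long* if its cost is at least $z$, and *short* if its cost is less than $z/(2\tau)$. No edge is both long and short. By (2), for distinct vertices $u,v,v'$,

$$\text{if }(u,v)\text{ and }(v,v')\text{ are short, then }(u,v')\text{ is not long.}\tag{7}$$

### 4.2 Patching Cycles

For a vertex $v$ on a cycle, let $v^+$ denote its successor. Let $B$ and $D$ be disjoint cycles. A pair $a\in B$, $b\in D$ is a *patch* if neither $(a,b^+)$ nor $(b,a^+)$ is short. Replacing $(a,a^+)$ and $(b,b^+)$ by these two edges joins $B$ and $D$ into a single cycle.

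The next lemma is in the spirit of the cycle-merging arguments for generalizations of tournaments in [4, 8]. It requires only one edge of $B$ to be long, which allows us to patch repeatedly without lowering the threshold.

**Lemma 4.** *Suppose every edge of $D$ is long, at least one edge of $B$ is long, and there is no patch. Then either all edges from $D$ to $B$ are short, or all edges from $B$ to $D$ are short.*

*Proof.* Call $b\in D$ *low* if $(b,a)$ is short for every $a\in B$. Call it *high* if $(a,b)$ is short for every $a\in B$. Applying (7) to a long edge of $B$ shows that no vertex is both low and high.

Suppose $(b,a)$ is short for some $b\in D$ and $a\in B$. The edge $(b,b^+)$ is long, so $(a,b^+)$ is not short by (7). Since $a,b$ is not a patch, $(b,a^+)$ must be short. Repeating this argument around $B$ shows that $b$ is low.

Thus, if $b$ is not low, no edge from $b$ to $B$ is short. The absence of a patch then forces $(a,b^+)$ to be short for every $a\in B$. So $b^+$ is high, and in particular it is not low.

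Repeating this argument around $D$, we find that either every vertex of $D$ is low or every vertex of $D$ is high. □

**Algorithm Approx-MSTSP.**

1. Compute $z$ and a cycle cover consisting of long edges.
2. Let $B$ be any one of its cycles.
3. While some other cycle $D$ of the cover has a patch with $B$, join $D$ to $B$ using that patch.
4. Return $B$.

**Theorem 3.** *If the costs satisfy the τ-triangle inequality, Algorithm Approx-MSTSP runs in $O(n^3)$ time and returns a tour whose smallest cost is at least $1/(2\tau)$ times the optimum. For τ > 1/2, no polynomial-time algorithm has a smaller performance ratio unless P=NP.*

*Proof.* The cycle $B$ never contains a short edge. It always contains a long edge, because a newly joined cycle has at least two long edges and loses only one. Cycles that have not been joined remain unchanged. Lemma 4 therefore applies to every cycle remaining when step 3 ends.

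Suppose some cycle remains. Let $S$ be the union of the remaining cycles all of whose edges to $B$ are short. Let $U$ be the union of the other remaining cycles. By Lemma 4, all edges from $B$ to $U$ are short.

If $S$ is empty, no long edge leaves the vertex set of $B$. If $S$ is nonempty, no edge from $S$ to $B$ is long. Nor is any edge from $S$ to $U$, by (7) applied through a vertex of $B$. In this case no long edge leaves $S$. Both cases contradict the strong connectivity of the long edges.

Hence $B$ is a tour, and its smallest cost is at least $z/(2\tau)$. There are fewer than $n$ patches, and each search takes $O(n^2)$ time.

The hardness argument is the standard one [2, 9]. Given a digraph, assign cost $2\tau$ to its edges and cost 1 to all other pairs. These costs satisfy (2). The optimum is $2\tau$ if the digraph is Hamiltonian and 1 otherwise. □

## 5 The Balanced TSP

The τ-triangle inequality does not help with the Balanced TSP, because a large constant can be added to every cost without changing the objective.

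**Proposition 1.** *For every fixed τ > 1/2, the Balanced TSP under the τ-triangle inequality has no polynomial-time algorithm with a finite performance ratio unless P=NP.*

*Proof.* Given a digraph on $n\ge3$ vertices, choose an integer $m\ge n^2/(2\tau-1)$. Give its edges cost $m$. Give all other ordered pairs distinct costs from $\{m+1,\dots,m+n^2\}$.

All costs lie between $m$ and $2\tau m$, so (2) holds. A tour has objective value zero exactly when it is a Hamiltonian cycle of the digraph. An algorithm with any finite ratio would therefore decide Hamiltonicity. □

## 6 Conclusions

Under the τ-triangle inequality, the constant ratio for the asymmetric BTSP extends to all ordered objectives with nonincreasing coefficients, and to a second budget that may be exceeded by a constant factor. For the MSTSP, asymmetry costs nothing: the best possible ratio is 2τ, as in the symmetric case.

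Two questions are left open by this work. We have not found a polynomial-time algorithm for the asymmetric BTSP whose ratio is close to the hardness bound of 2τ. It would also be interesting to extend Theorem 2 to every symmetric norm of the cost vector. This appears to require a version of Lemma 1 that controls the number of edges above every cost threshold at once.
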